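# Optimal Derivative-Based Error Bounds: What Monte Carlo Jacobians can certify in coupled input-output dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled input-output dimension reduction brackets the $L^2$-error of a reduced model between a Poincaré upper bound and a Cramér–Rao lower bound, both estimated from Monte Carlo samples of the Jacobian. We determine how much narrower any bracket computed from such samples can be. Consider a Gaussian input reduced to dimension $r$, and $r^\alpha$ samples of the model and its Jacobian, with $2\alpha$ not an integer. If the reduction retains gradient energy at most $a$ and discards at most $b$, the optimal worst-case width tends to $\min\{b,\ a/(\lfloor2\alpha\rfloor+3)\}$ as $r\to\infty$. The first term is the Poincaré bound. The second is attained by an explicit estimator that exploits the symmetry of mixed derivatives. We prove a similar law for choosing the subspaces. When the Poincaré bound is small, minimizing it is asymptotically minimax optimal among all methods that use polynomially many samples.

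## 1. Introduction

Reducing the dimension of an expensive model is useful only if one knows how much has been lost. Derivative-based methods answer this question with the Poincaré inequality, which bounds the $L^2$-error by the mean squared derivative in the discarded directions. This principle underlies derivative-based sensitivity measures [17], active subspaces [4] and their vector-valued version [19]. Chen, Arnaud, Baptista and Zahm [3] extend it to the simultaneous reduction of inputs and outputs, and add a lower bound of Cramér–Rao type. Monte Carlo Jacobians then serve both to choose the subspaces and to bracket the resulting error.

For standard Gaussian inputs the bracket is exact on affine models. In general its ends can be far apart, because small, fast oscillations inflate the upper bound [19]. Earlier work sharpens such bounds by optimizing the Poincaré constant [15] or by adding terms of an orthogonal expansion [1, 10, 16]. These are inequalities between exact expectations. Since enough terms determine the error to any accuracy, the real constraint is how much a finite sample reveals.

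This question has mostly been studied for samples of function values. In fixed dimension, quadratic functionals and Sobol' indices can be estimated at the parametric rate if the smoothness is large enough relative to the dimension [2, 5]. In high dimension $d$, the variance explained by a linear model can be estimated from about $\sqrt d$ samples [12], and kernel regression learns one more polynomial degree for each factor $d$ in the sample size [8]. Other works consider algorithms that choose their own evaluation points [6, 7], or the certification of low-rank approximations [13]. We know of no earlier minimax result for certifying a reduction from exact Jacobians at random points.

### 1.1. Contribution and Outline

Let $A$ and $B$ be the gradient energy retained and discarded by the reduction, so that $B$ is the upper bound of [3]. Suppose that the sample size $M$ satisfies $r^{(k-2)/2}\ll M\ll r^{(k-1)/2}$ for an integer $k\ge2$. We show that the error can be located in an interval of width

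$$\min\Big\{B,\ \frac{A}{k+1}\Big\},$$

and that no method does better in the worst case.

This has two consequences. First, the worst-case width of the bracket in [3] can be divided by 4 with a sample size independent of all dimensions. Dividing it by $5,6,7,\dots$ takes of order $r^{1/2},r,r^{3/2},\dots$ samples. Second, the bracket is already minimax optimal once $B\le(A+B)/(k+2)$. For instance, if 5% of the energy is discarded, no method improves its worst-case width with $o(r^{8.5})$ samples. The lower bounds allow noise-free data and unlimited computation.

Section 2 defines the two objectives, certification and selection. Section 3 solves the first. Section 4 treats the second and draws consequences for Sobol' indices and the expected information gain. The longer proofs are in the appendices.

## 2. Problem Setting and Objectives

Let $X\sim\mathcal N(0,I_d)$ and let $G\colon\mathbb R^d\to\mathbb R^m$ be continuously differentiable. Other Gaussian inputs reduce to this case by preconditioning. Let $U_r\in\mathbb R^{d\times r}$ and $V_s\in\mathbb R^{m\times s}$ have orthonormal columns. By [3, Proposition 3.3], the smallest mean squared error of a reduced model $V_s\,\widetilde g(U_r^\top x)+\mathrm{const}$ is

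$$\mathcal E=\mathcal V-W,\qquad \mathcal V=\operatorname{Tr}\operatorname{Cov}(G(X)),\qquad W=\operatorname{Tr}\operatorname{Cov}\big(\mathbb E[V_s^\top G(X)\mid U_r^\top X]\big).$$

The retained and discarded energies are

$$A=\mathbb E\|V_s^\top\nabla G(X)U_r\|_F^2,\qquad B=\mathbb E\|\nabla G(X)\|_F^2-A .$$

Theorem 3.5 of [3] states that

$$\|\mathbb E\nabla G(X)\|_F^2-\|V_s^\top\mathbb E[\nabla G(X)]U_r\|_F^2\ \le\ \mathcal E\ \le\ B. \tag{2.1}$$

We fix the scale by working in the class

$$\mathcal G=\{G:\ \mathbb E\|\nabla G(X)\|_F^6\le1\},$$

on which $\mathcal E\le\mathcal V\le A+B\le1$. The worst-case width of (2.1) on $\mathcal G$ is 1, as shown by a smoothed absolute value of a discarded coordinate.

The *data* are the triples $(X^{(i)},G(X^{(i)}),\nabla G(X^{(i)}))$, $i=1,\dots,M$, where the $X^{(i)}$ are independent copies of $X$. A *method* is any measurable, possibly randomized, function of the data.

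**Error certification.** Here $(U_r,V_s)$ is fixed, for example after being computed from a separate batch, and the method returns an interval $I$. Fix $\delta\in(0,1/2)$. The optimal width on a class $\mathcal F$ of models is

$$\mathcal W(\mathcal F)=\inf\Big\{w:\ \text{some method has }\ \inf_{G\in\mathcal F}\mathbb P\big(\mathcal E\in I,\ |I|\le w\big)\ge1-\delta\Big\}. \tag{C1}$$

We consider $\mathcal G$ and its subclasses $\mathcal G(a,b)=\{G\in\mathcal G: A\le a,\ B\le b\}$.

**Subspace selection.** Here the method returns a pair $(\widehat U_r,\widehat V_s)$. On the models whose best Poincaré bound is at most $b$, the optimal excess error is

$$\mathcal R(b)=\inf_{\text{methods}}\ \sup_{G\in\mathcal G,\ \min B\le b}\ \mathbb E\big[\mathcal E(\widehat U_r,\widehat V_s)-\min\mathcal E\big], \tag{C2}$$

where both minima are over $(U_r,V_s)$.

Limits are taken with a fixed integer $k\ge2$ in the regime

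$$r\to\infty,\qquad d\ge2r,\qquad r^{(k-2)/2}\ll M\ll r^{(k-1)/2}, \tag{2.2}$$

where $x\ll y$ means $x/y\to0$. The dimensions $d$ and $m\ge s\ge1$ may otherwise vary freely. If $M=\lceil r^\alpha\rceil$ with $\alpha>0$ and $2\alpha\notin\mathbb N$, then $k=\lfloor2\alpha\rfloor+2$.

## 3. Optimal Error Certification

Our main result determines (C1). Its proof, in Appendix C, combines the results of the next two subsections.

**Theorem 3.1.** *Let $a,b>0$ with $a+b\le1$. In the regime (2.2),*

$$\mathcal W(\mathcal G(a,b))\to\min\Big\{b,\frac a{k+1}\Big\}\qquad\text{and}\qquad\mathcal W(\mathcal G)\to\frac1{k+2}.$$

### 3.1. Sharper Derivative-based Bounds

Write $Z=U_r^\top X$ and $f(Z)=\mathbb E[V_s^\top G(X)\mid Z]$. Let $g(x)=V_s^\top\nabla G(x)U_r$, so that $\nabla f(Z)=\mathbb E[g(X)\mid Z]$. Let $f_j$ be the component of $f$ of Hermite degree $j$, and put $w_j=\mathbb E\|f_j(Z)\|^2$. The following inequality is a Hermite truncation of the classical kind [1, 10, 16].

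**Proposition 3.2.** *We have $\mathcal E_k^-\le\mathcal E\le\mathcal E_k^+$, where*

$$\mathcal E_k^+=\mathcal V-\sum_{j=1}^kw_j,\qquad \mathcal E_k^-=\mathcal E_k^+-\frac1{k+1}\Big(A-\sum_{j=1}^kjw_j\Big).$$

*Proof.* We have $W=\sum_{j\ge1}w_j$. By Jensen's inequality, $\sum_{j\ge1}jw_j=\mathbb E\|\nabla f(Z)\|_F^2\le A$. Hence $0\le(k+1)\sum_{j>k}w_j\le A-\sum_{j\le k}jw_j$. ∎

It remains to estimate $w_j$ from as few samples as possible. Let $h_\nu$ be the orthonormal Hermite polynomials on $\mathbb R^r$, and let $\Pi_n(z,z')=\sum_{|\nu|=n}h_\nu(z)h_\nu(z')$. Denote the columns of $g$ by $g_1,\dots,g_r$. With $z=U_r^\top x$ and $z'=U_r^\top x'$, define $\kappa_1(x,x')=\langle g(x),g(x')\rangle_F$ and, for $j\ge2$,

$$\kappa_j(x,x')=\frac1{j(j-1)}\sum_{p,q=1}^r\langle g_p(x),g_q(x')\rangle\,(z_q-\partial_{z_q})(z'_p-\partial_{z'_p})\,\Pi_{j-2}(z,z'). \tag{3.1}$$

For example, $\kappa_2(x,x')=\frac12\langle g(x)z',\,g(x')z\rangle$.

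Let $\widehat w_j$ be the average of $\kappa_j$ over all pairs of distinct samples. We estimate $\mathcal V$ by the trace of the sample covariance, and $A$ and $B$ by sample means. Substituting these into Proposition 3.2 gives $\widehat{\mathcal E}_k^\pm$. The next result is proved in Appendix A.

**Proposition 3.3.** *For all dimensions, all $G\in\mathcal G$ and all $M,k\ge2$, the estimators $\widehat w_1,\dots,\widehat w_k$, $\widehat{\mathcal E}_k^\pm$ and $\widehat B$ are unbiased. Their standard deviations are at most*

$$\Delta=C_k\Big(\frac1{\sqrt M}+\frac{r^{(k-2)/2}}M\Big),$$

*where $C_k$ depends only on $k$. Consequently, with $\Delta'=\Delta\sqrt{3/\delta}$ and with probability at least $1-\delta$, the interval*

$$I=[\widehat{\mathcal E}_k^--\Delta',\ \widehat{\mathcal E}_k^++\Delta']\cap[0,\ \widehat B+\Delta']$$

*contains $\mathcal E$ and has length at most $\min\{B,A/(k+1)\}+4\Delta'$.*

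*Remark 3.4 (Crossing the indices).* Parseval's identity for $\nabla f$ suggests the kernel $j^{-1}\langle g(x),g(x')\rangle_F\,\Pi_{j-1}(z,z')$. For $j\ge2$, the resulting estimator has variance of order $r^{j-1}/M^2$ even on a linear model. In (3.1), the derivative index at one point is instead paired with a Hermite index at the other. Mixed derivatives commute, so the mean is unchanged, while this variance term drops by a factor $r$. That gain is needed to match the lower bound.

### 3.2. Indistinguishable Models

For the lower bounds we compare random models, following the method of fuzzy hypotheses [18]. Since the data contain no noise, the models must themselves mask their differences.

Split the first $n\rho$ coordinates of $x$ into blocks $x^1,\dots,x^n\in\mathbb R^\rho$. Fix a smooth function $\chi\colon[0,\infty)\to[0,1]$ equal to 0 on $[0,1/4]$ and to 1 on $[1/2,\infty)$, and set

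$$\psi(z)=\chi\big(\|z\|/\sqrt\rho\big)\,\frac z{\|z\|}.$$

Given a polynomial $K(t_1,\dots,t_n)$ with nonnegative coefficients, let $F$ be the centered Gaussian field with covariance

$$c(x,x')=K\big(\langle\psi(x^1),\psi(x'^1)\rangle,\dots,\langle\psi(x^n),\psi(x'^n)\rangle\big). \tag{3.2}$$

Up to the cutoff, this is a mixed spherical spin model with several species. Its realizations are smooth. We write $\nabla_i$ for the gradient in block $i$, $\mathbb E_X$ for expectation with $F$ held fixed, and $\mathbf 1=(1,\dots,1)$.

**Lemma 3.5.** *Fix $K$ such that every monomial has total degree at least $k+1$ and every $\partial_iK(\mathbf 1)$ is positive. Let $\rho\to\infty$ and $M\ll\rho^{(k-1)/2}$.*

1. *The law of the data, averaged over $F$, is within total variation distance $O(M\rho^{-(k-1)/2})$ of a law that depends on $K$ only through $K(\mathbf 1)$ and $\nabla K(\mathbf 1)$.*
2. *In probability, $\mathbb E_X\|\nabla_iF\|^2\to\partial_iK(\mathbf 1)$ and $\mathbb E_X\|\nabla F\|^6\to(\sum_i\partial_iK(\mathbf 1))^3$.*
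3. *Let $P$ be an orthogonal projector on $\mathbb R^d$, possibly chosen from the data. Let $\tau_i$ be the trace of its $i$-th diagonal block divided by $\rho$. Then*
$$\mathbb E_X\big(F(X)-\mathbb E_X[F(X)\mid PX]\big)^2=K(\mathbf 1)-K(\tau_1,\dots,\tau_n)+o_{\mathbb P}(1).$$
4. *The $L^2$-norm of the projection of $F$ onto polynomials of degree at most $k$ tends to 0 in probability.*

The proof is in Appendix B. Thus the samples reveal only the value and gradient of $K$ at $\mathbf 1$, whereas the error depends on $K$ at a different point. We use this freedom in Appendix C to obtain the following result.

**Proposition 3.6.** *Let $a,b,v,\varepsilon>0$ satisfy $(k+1)v\le a+b<1$. For every $e$ with*

$$\max\Big\{0,\ v-\frac a{k+1}\Big\}\ \le\ e\ \le\ \min\{v,b\}, \tag{3.3}$$

*there is a random smooth model $G_e$ with the following properties in the regime (2.2).*

1. *In probability, $A\to a$, $B\to b$ and $w_1,\dots,w_k\to0$.*
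2. *With probability tending to one, $G_e\in\mathcal G$, $|\mathcal V-v|\le\varepsilon$ and $|\mathcal E-e|\le\varepsilon$.*
3. *For any two values of $e$, the total variation distance between the laws of the data tends to 0.*

When $w_1=\dots=w_k=0$, the range (3.3) is precisely $[\mathcal E_k^-,\mathcal E_k^+]\cap[0,B]$. On these models, therefore, no point of the improved bracket can be ruled out, whatever the values of $\mathcal V$, $A$ and $B$.

*Remark 3.7 (Other designs).* The proof uses independence of the sample points only through moments of pairs. It applies to any design, drawn independently of the model, whose points are standard Gaussian and whose pair densities are at most a constant times the product density. Latin hypercube sampling with $M\ge d$ is an example. It does not apply to pick-freeze pairs that share the value of $U_r^\top X$. These estimate $\mathcal E$ at rate $M^{-1/2}$, but they are tailored to one subspace.

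## 4. Application to Subspace Selection and Goal-oriented Problems

### 4.1. Subspace Selection

One might hope to find good subspaces even when their error cannot be certified. The next theorem, proved in Appendix D, shows that selection obeys nearly the same law as certification.

**Theorem 4.1.** *Let $k\ge6$, $b>0$ and $\mu=\min\{b,1/(k+1)\}$. In the regime (2.2) with $s\le r$,*

$$\mu\,(1-5\sqrt\mu)\ \le\ \liminf\mathcal R(b)\ \le\ \limsup\mathcal R(b)\ \le\ \min\Big\{b,\frac1{k-3}\Big\}.$$

*The lower bound holds on models for which $\min\mathcal E$ is below any prescribed positive constant.*

The ratio of the two outer expressions tends to 1 as $\mu\to0$. The guarantee $b$ is achieved by globally minimizing the Monte Carlo estimate of $B$, which is the criterion of [3]. For small $b$, that criterion is therefore minimax optimal up to a factor $1+O(\sqrt b)$, for every polynomial sample size. In particular, no method using polynomially many independent samples can guarantee an expected error of at most $C\min\mathcal E+0.99\min B$, for any constant $C$.

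### 4.2. Sobol' Indices and Expected Information Gain

Let $m=s=1$ and let $U_r$ select $r$ coordinates. Their closed Sobol' index is $S^{\mathrm{cl}}=1-\mathcal E/\mathcal V$. For an observation $Y=G(X)+\eta$ with independent noise $\eta\sim\mathcal N(0,\sigma^2)$, the goal-oriented expected information gain $\Phi$ is the mutual information $I(U_r^\top X;Y)$. Both quantities are bounded through derivatives in [3]. The following corollary, proved in Appendix E, shows that the samples can leave both undetermined.

**Corollary 4.2.** *Fix $\sigma,\varepsilon>0$ and $0<v<1/(k+2)$. In the regime (2.2) there are two random models whose data laws are at total variation distance $o(1)$. With probability tending to one, both lie in $\mathcal G$ and they satisfy, respectively,*

$$S^{\mathrm{cl}}\ge1-\varepsilon,\quad\Phi\ge\tfrac12\log(1+v/\sigma^2)-\varepsilon\qquad\text{and}\qquad S^{\mathrm{cl}}\le\varepsilon,\quad\Phi\le\varepsilon .$$

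## 5. Conclusions

We determined the narrowest worst-case error bracket that Monte Carlo samples of a model and its Jacobian can support. It coincides with the Poincaré bound when little gradient energy is discarded. Otherwise it is strictly narrower and is attained by pairwise statistics of the same samples. Substantially better guarantees require more assumptions on the model, or evaluations at deliberately correlated points.

Several questions remain. First, our lower bounds are asymptotic in $r$ and assume $d\ge2r$, so they do not cover very small ranks or the total index of a single factor. Second, the estimator (3.1) relies on Gaussian integration by parts, and the optimal constants for other input laws are unknown. Third, the method attaining $1/(k-3)$ in Theorem 4.1 uses exhaustive search, and we do not know an efficient one.

## Appendix A. Proof of Proposition 3.3

Let $\|\cdot\|_q$ denote the $L^q$-norm of the Euclidean or Frobenius norm, so that $\|g\|_6\le1$. Primes denote independent copies. We use three standard facts.

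- The operator $D_p=z_p-\partial_p$ is adjoint to $\partial_p$ and raises the Hermite degree by one. On components of degree $n$, we have $\sum_qD_q\partial_q=n$ [11].
- A vector-valued Gaussian polynomial $Q$ of degree at most $n$ satisfies $\|Q\|_6\le5^{n/2}\|Q\|_2$ (hypercontractivity [11]).
- The average of a symmetric kernel $\kappa$ over distinct pairs has variance at most [9]

$$\frac4M\,\mathbb E\big[\mathbb E[\kappa(X,X')\mid X]^2\big]+\frac2{M(M-1)}\,\mathbb E[\kappa(X,X')^2]. \tag{A.1}$$

The kernels $\kappa_j$ are symmetric. For $j\ge2$ and $|\nu|=j-2$, the polynomial $D_ph_\nu$ has pure degree $j-1$, so

$$\mathbb E[g_q(X')\,D_ph_\nu(Z')]=\mathbb E[\partial_qf_j\,D_ph_\nu]=\mathbb E[\partial_p\partial_qf_j\,h_\nu].$$

Multiplying by $D_qh_\nu(z)$ and summing over $\nu$ and $q$ gives $\sum_qD_q\partial_q\partial_pf_j(z)=(j-1)\partial_pf_j(z)$. Therefore

$$\mathbb E[\kappa_j(x,X')]=\frac1j\langle g(x),\nabla f_j(z)\rangle_F,$$

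and this also holds for $j=1$. Its mean is $\|\nabla f_j\|_2^2/j=w_j$. Its second moment is at most $\|g\|_4^2\|\nabla f_j\|_4^2\le C_j$, by hypercontractivity and $\|\nabla f_j\|_2\le1$.

For the second term of (A.1), write $g=g(X)$, $g'=g(X')$ and $\Pi=\Pi_{j-2}(Z,Z')$. Let $\nabla$ and $\nabla'$ act on the two arguments of $\Pi$. Expanding (3.1) gives

$$j(j-1)\kappa_j=\langle gZ',g'Z\rangle\Pi-\langle g\nabla'\Pi,g'Z\rangle-\langle gZ',g'\nabla\Pi\rangle+\sum_{p,q}\langle g_p,g'_q\rangle\,\partial_q\partial'_p\Pi .$$

Hence

$$|\kappa_j|\le\big(\|gZ'\|+\|g\|_F\big)\big(\|g'Z\|+\|g'\|_F\big)\big(|\Pi|+\|\nabla\Pi\|+\|\nabla'\Pi\|+\|\nabla\nabla'\Pi\|_F\big).$$

Since $Z'$ is independent of $g$, we have $\|gZ'\|_6\le\sqrt5\,\|g\|_6$. The first two factors thus have bounded $L^6$-norms. With $N=\binom{r+j-3}{j-2}\le r^{j-2}$, orthonormality gives

$$\|\Pi\|_2^2=N,\qquad\|\nabla\Pi\|_2^2=\|\nabla'\Pi\|_2^2=(j-2)N,\qquad\|\nabla\nabla'\Pi\|_2^2=(j-2)^2N.$$

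By hypercontractivity, the third factor has $L^6$-norm at most $C_j\sqrt N$. Hölder's inequality yields $\mathbb E\kappa_j^2\le C_jr^{j-2}$. Also $\mathbb E\kappa_1^2\le1$. Now (A.1) proves the claim for each $\widehat w_j$.

The estimators of $A$ and $B$ have variance at most $1/M$. The estimator of $\mathcal V$ is the pair average of $\frac12\|G(X)-G(X')\|^2$. The Maurey–Pisier inequality [14] gives

$$\mathbb E\|G(X)-G(X')\|^4\le(\pi/2)^4\,\mathbb E\|\nabla G(X)X'\|^4\le C,$$

so this estimator has variance $O(1/M)$. The claim for $\widehat{\mathcal E}_k^\pm$ follows by linearity.

By Chebyshev's inequality, $\widehat{\mathcal E}_k^+$, $\widehat{\mathcal E}_k^-$ and $\widehat B$ are all within $\Delta'$ of their means with probability at least $1-\delta$. Proposition 3.2 and (2.1) then give the statement about $I$. ∎

## Appendix B. Proof of Lemma 3.5

Constants may depend on $K$ and $\chi$, but not on $\rho$, $d$ or $M$. Write $K(t)=\sum_\nu c_\nu t^\nu$. We realize the field as $F(x)=\Psi(\psi(x^1),\dots,\psi(x^n))$, where

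$$\Psi(y)=\sum_\nu\sqrt{c_\nu}\,\big\langle\xi_\nu,\ (y^1)^{\otimes\nu_1}\otimes\dots\otimes(y^n)^{\otimes\nu_n}\big\rangle$$

and the tensors $\xi_\nu$ have independent standard Gaussian entries. With $t_i=\langle y^i,y'^i\rangle$, differentiating the covariance gives

$$\begin{aligned}
\mathbb E[\Psi(y)\Psi(y')]&=K(t),\\
\mathbb E[\nabla_i\Psi(y)\,\Psi(y')]&=\partial_iK(t)\,y'^i,\\
\mathbb E[\nabla_i\Psi(y)\,\nabla_j\Psi(y')^\top]&=\delta_{ij}\,\partial_iK(t)\,I_\rho+\partial_i\partial_jK(t)\,y'^i(y^j)^\top .
\end{aligned}\tag{B.1}$$

For independent uniform unit vectors in $\mathbb R^\rho$, we have $\mathbb E\,t_i^{2q}\le C_q\rho^{-q}$.

**Part 1.** Call $x$ *regular* if $\|x^i\|>\sqrt\rho/2$ for all $i$. A sample point fails to be regular with probability exponentially small in $\rho$. At a regular point, set $y^i=x^i/\|x^i\|$. Then $\|x^i\|\nabla_iF(x)$ is the projection of $\nabla_i\Psi(y)$ onto $(y^i)^\perp$.

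At $y=y'$, these projections remove every term of (B.1) that contains $y^i$ or $y^j$. So $F(x)$ and the vectors $\|x^i\|\nabla_iF(x)$ are independent centered Gaussians. The first has variance $K(\mathbf 1)$, and the others have covariance $\partial_iK(\mathbf 1)I_{\rho-1}$ in an orthonormal basis of $(y^i)^\perp$.

Condition on $M$ regular sample points and divide these variables by their standard deviations. The result is a centered Gaussian vector whose covariance $\Sigma$ has identity diagonal blocks. The data are recovered from this vector by a map that depends on $K$ only through $K(\mathbf 1)$ and $\nabla K(\mathbf 1)$.

By (B.1), the block of $\Sigma$ belonging to two distinct points has squared Frobenius norm at most

$$C\big(K(t)^2+\rho\|\nabla K(t)\|^2+\|\nabla^2K(t)\|_F^2\big)\le C\big(\rho\|t\|^{2k}+\|t\|^{2k-2}\big).$$

The right-hand side has expectation $O(\rho^{-(k-1)})$. Thus $\|\Sigma-I\|_F^2$, restricted to the event that all points are regular, has expectation $O(M^2\rho^{-(k-1)})$.

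If $\|\Sigma-I\|_F\le1/2$, the Kullback–Leibler divergence of $\mathcal N(0,\Sigma)$ from $\mathcal N(0,I)$ is at most $\frac12\|\Sigma-I\|_F^2$, because $u-\log(1+u)\le u^2$ for $|u|\le1/2$. By Pinsker's inequality, the total variation distance is therefore always at most $2\|\Sigma-I\|_F$. Replacing $\Sigma$ by $I$ and averaging over the points proves Part 1.

**Part 2.** At a regular point, $\|\nabla_iF(x)\|^2$ equals $\partial_iK(\mathbf 1)/\|x^i\|^2$ times a chi-squared variable with $\rho-1$ degrees of freedom. Hence $\|\nabla_iF(X)\|^2\to\partial_iK(\mathbf 1)$ in probability, jointly over $F$ and $X$.

Everywhere, $\|\psi\|\le1$ and $\|\nabla\psi\|_{\mathrm{op}}\le C/\sqrt\rho$. By (B.1), the Gaussian vector $\nabla F(x)$ therefore has bounded second moment, uniformly in $x$, and hence bounded moments of every order. So the convergence holds in $L^3$. Fubini's theorem gives Part 2.

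**Part 3.** Write $F(x)=\langle\xi,\phi(x)\rangle$ with $\xi$ standard Gaussian, and let $\Gamma=\mathbb E[\phi(X)\phi(X)^\top]$. Then

$$\|\Gamma\|_F^2=\mathbb E[c(X,X')^2]\le C\rho^{-(k+1)}. \tag{B.2}$$

First let $P$ be deterministic. The error is a quadratic form $\xi^\top\Gamma_P\xi$ with $0\preceq\Gamma_P\preceq\Gamma$, so its variance is at most $2\|\Gamma\|_F^2\to0$. Its mean is

$$\mathbb E[c(X,X)]-\mathbb E[c(X,\widetilde X)],\qquad\widetilde X=PX+(I-P)X'.$$

The variable $\langle X^i,\widetilde X^i\rangle/\rho$ has mean $\tau_i$ and variance at most $2/\rho$. The variables $\|X^i\|^2/\rho$ and $\|\widetilde X^i\|^2/\rho$ have mean 1 and variance $2/\rho$. Since $K$ is bounded and Lipschitz on $[-1,1]^n$, the mean error is $K(\mathbf 1)-K(\tau)+o(1)$, uniformly in $P$.

Now let $P$ depend on the data. Given the sample points, the data depend on $\xi$ only through $R\xi$, where $R$ is an orthogonal projector of rank at most $M(n\rho+1)$. Let $F^\circ$ be the field with coefficients $(I-R)\xi+R\xi'$. It has the same law as $F$ and is independent of the data, so the deterministic case applies to it. Moreover, by Cauchy–Schwarz and (B.2),

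$$\mathbb E\|F-F^\circ\|_{L^2}^2=2\,\mathbb E\operatorname{Tr}(R\Gamma)\le2\sqrt{M(n\rho+1)}\,\|\Gamma\|_F\to0.$$

The square root of the error is a 1-Lipschitz function of the model in $L^2$. This proves Part 3.

**Part 4.** Polynomials of degree at most $k$ in the $n\rho$ relevant variables form a space of dimension $N=O(\rho^k)$. The expected squared norm of the projection of $F$ onto it is at most the sum of the $N$ largest eigenvalues of $\Gamma$. By (B.2), this sum is at most $\sqrt N\|\Gamma\|_F=O(\rho^{-1/2})$. ∎

## Appendix C. Proofs of Proposition 3.6 and Theorem 3.1

### C.1. Proof of Proposition 3.6

Rotate the input so that $U_r$ selects the first $r$ coordinates. Take two blocks of size $\rho=r$, the first retained and the second discarded. Set $p=k+1$ and fix an integer $\ell\ge p$ with $1/\ell<\varepsilon$.

Put $\beta=\max\{e,\ pv-a\}$. By (3.3) and $pv\le a+b$, we have $e\le\beta\le pe$ and $\beta\le b$. Choose $\lambda\in[0,1]$ with $e(1+\lambda(p-1))=\beta$, and define

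$$K_e(t)=(v-e)\,t_1^p+e(1-\lambda)\,t_1^{p-1}t_2+e\lambda\,t_2^p+\frac{a-pv+\beta}\ell\,t_1^\ell+\frac{b-\beta}\ell\,t_2^\ell. \tag{C.1}$$

All coefficients are nonnegative and all monomials have degree at least $k+1$. Direct computation gives

$$K_e(\mathbf 1)=v+\frac{a+b-pv}\ell,\qquad\nabla K_e(\mathbf 1)=(a,b),\qquad K_e(1,1)-K_e(1,0)=e+\frac{b-\beta}\ell.$$

The first two quantities do not depend on $e$.

Let $G_e$ be the field (3.2) multiplied by the first column of $V_s$. Part 1 of Lemma 3.5 gives indistinguishability. Part 2 gives the limits of $A$ and $B$ and, since $a+b<1$, membership in $\mathcal G$. Part 3, applied with $P=0$ and with $P=U_rU_r^\top$, gives $\mathcal V$ and $\mathcal E$. Part 4 gives $w_j\to0$ for $j\le k$. ∎

### C.2. Proof of Theorem 3.1

Both upper bounds follow from Proposition 3.3, since $\Delta\to0$ and

$$\min\Big\{B,\frac A{k+1}\Big\}\le\frac{A+B}{k+2}.$$

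For the lower bound, fix $0<a'<a$ and $0<b'<b$, and let $v=\min\{b',a'/(k+1)\}$. Apply Proposition 3.6 to $(a',b',v)$. Both $e=0$ and $e=v$ satisfy (3.3), and both models lie in $\mathcal G(a,b)$ with probability tending to one.

Suppose that, along a subsequence, some method achieves a width $w<v-2\varepsilon$ in (C1). Consider the event that $|I|\le w$ and $I$ meets $[0,\varepsilon]$. Its probability is at least $1-\delta-o(1)$ under $G_0$ and at most $\delta+o(1)$ under $G_v$. As $\delta<1/2$, this contradicts indistinguishability.

Letting $\varepsilon\to0$, $a'\to a$ and $b'\to b$ proves the first limit. The choice $a=(k+1)/(k+2)$ and $b=1/(k+2)$ proves the second. ∎

## Appendix D. Proof of Theorem 4.1

### D.1. Lower bound

Set

$$q=\lceil1/\mu\rceil-1\ge k,\qquad n=\lceil\sqrt q\,\rceil,\qquad v=\frac{1-1/n}{q+1}<b.$$

Take $n+1$ blocks of size $\rho=\lfloor r/n\rfloor$, numbered $0,\dots,n$. They fit because $d\ge2r$. Fix $\ell\ge k+1$. For $i\in\{1,\dots,n\}$, define

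$$K^{(i)}(t)=v\,t_0\,\bar t_{-i}^{\,q}+\frac{vq}{(n-1)\ell}\,t_i^\ell,\qquad\bar t_{-i}=\frac1{n-1}\sum_{j\notin\{0,i\}}t_j .$$

Let $G^{(i)}$ be the corresponding field multiplied by a fixed unit output vector.

The value $K^{(i)}(\mathbf 1)$ does not depend on $i$. Neither does the gradient at $\mathbf 1$, whose entries are $v$ for block 0 and $vq/(n-1)$ for every other block. These entries sum to less than 1. By Lemma 3.5, the $n$ data laws are within $o(1)$ of a common law, and the following hold with probability tending to one:

- $G^{(i)}\in\mathcal G$;
- retaining all blocks except block 0 gives $B\le b$;
- retaining all blocks except block $i$ gives $\mathcal E\le1/\ell$.

Now let a method return $(\widehat U_r,\widehat V_s)$, and let $\tau_0,\dots,\tau_n\in[0,1]$ be the normalized block traces of $\widehat U_r\widehat U_r^\top$. Reducing the output cannot decrease the error. Part 3 of Lemma 3.5 therefore gives, under $G^{(i)}$,

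$$\mathcal E(\widehat U_r,\widehat V_s)\ge v\big(1-\tau_0\,\bar\tau_{-i}^{\,q}\big)-o_{\mathbb P}(1). \tag{D.1}$$

Let $S=\sum_{j=1}^n(1-\tau_j)$. Since $\sum_{j=0}^n\tau_j\le r/\rho=n+o(1)$, we have $\tau_0\le S+o(1)$. All indices $i\ge1$ except at most one satisfy $1-\tau_i\le S/2$. For these indices, $\bar\tau_{-i}\le1-S/(2n)$, and so

$$\tau_0\,\bar\tau_{-i}^{\,q}\le S\exp\Big(-\frac{qS}{2n}\Big)+o(1)\le\frac nq+o(1).$$

Take expectations in (D.1), replace each data law by the common one, and average over $i$. This gives

$$\liminf\mathcal R(b)\ge v\Big(1-\frac1n-\frac nq\Big)-\frac1\ell .$$

Finally, $1/(q+1)\ge\mu(1-\mu)$. Since $\mu\le1/7$, we also have $1/q\le7\mu/6$. Thus

$$v\Big(1-\frac1n-\frac nq\Big)\ge\mu\Big(1-\mu-\frac3{\sqrt q}-\frac1q\Big)\ge\mu(1-5\sqrt\mu).$$

Letting $\ell\to\infty$ proves the lower bound and the last assertion of the theorem.

### D.2. Upper bounds

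Here $M\gg r^2$ because $k\ge6$.

**The bound $b$.** The energy $A$ is the inner product of the second moment matrix of the vectorized Jacobian with a projector of rank $rs$. Hence

$$\mathbb E\sup_{U_r,V_s}|\widehat A-A|\le\sqrt{rs/M}\to0.$$

A maximizer of $\widehat A$ thus has expected $B$ at most $b+o(1)$, and $\mathcal E\le B$ by (2.1).

**The bound $1/(k-3)$.** We follow the idea of [6], a preliminary gradient-based reduction followed by a search over a net. Fix $\varepsilon\in(0,1)$ and let $N=\lceil r/\varepsilon\rceil$.

Use half of the samples to estimate $H_X=\mathbb E[\nabla G^\top\nabla G]$ and $H_Y=\mathbb E[\nabla G\nabla G^\top]$. Both matrices have trace at most 1, and both estimates have Frobenius error $O_{\mathbb P}(M^{-1/2})=o_{\mathbb P}(1/r)$. Let $E_X$ and $E_Y$ be the dominant $N$-dimensional eigenspaces of the estimates, or the whole space if its dimension is smaller. With probability tending to one, the quadratic forms $H_X$ and $H_Y$ are at most $2\varepsilon/r$ on unit vectors of $E_X^\perp$ and $E_Y^\perp$, respectively.

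Let $(U,V)$ be a pair of subspaces maximizing $W$. Let $U'$ and $U''$ be the projections of $U$ onto $E_X$ and $E_X^\perp$, and define $V'$ and $V''$ in the same way. Then $U\subset U'\oplus U''$ and $V\subset V'\oplus V''$. Since $W$ increases with either subspace, the Poincaré and Jensen inequalities give

$$W(U,V)\le W(U',V')+\operatorname{Tr}(P_{U''}H_X)+\operatorname{Tr}(P_{V''}H_Y)\le W(U',V')+4\varepsilon,$$

where $P_E$ denotes the projector onto $E$. We may enlarge $U'$ and $V'$ to dimensions $r$ and $s$ inside $E_X$ and $E_Y$.

In terms of the Hermite coefficient tensors $T_j$ of $G$,

$$W(U,V)=\sum_{j\ge1}\frac{\langle T_j,(P_V\otimes P_U^{\otimes j})T_j\rangle}{j!},\qquad\sum_{j\ge1}\frac{j\|T_j\|^2}{j!}\le1.$$

Hence $W$ is 1-Lipschitz in each projector for the operator norm. Take $\varepsilon$-nets of the projectors of rank $r$ on $E_X$ and of rank $s$ on $E_Y$. They yield at most $(3/\varepsilon)^{2N^2}$ candidate pairs, one of which has $W$ within $6\varepsilon$ of the maximum.

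Split the remaining samples into $T=\lceil24N^2\log(3/\varepsilon)\rceil$ batches. Each batch has size $\gg r^{(k-6)/2}$. For each candidate pair and each batch, Proposition 3.3 estimates $\sum_{j\le k-4}w_j$ within $\varepsilon$ with probability at least $3/4$, once $r$ is large. By Hoeffding's inequality, the median over the batches fails with probability at most $\exp(-T/8)$. A union bound shows that all medians are accurate with probability tending to one.

Return the candidate with the largest median. Every pair satisfies

$$0\le W-\sum_{j\le k-4}w_j\le\frac1{k-3},$$

so the excess error is at most $1/(k-3)+8\varepsilon$. On the exceptional events it is at most 1. All estimates are uniform over $\mathcal G$, and letting $\varepsilon\to0$ completes the proof. ∎

## Appendix E. Proof of Corollary 4.2

Use the fields (C.1) with $a=(k+1)v$, $b=v$, $e\in\{0,v\}$ and a large fixed $\ell$. Indistinguishability, membership in $\mathcal G$ and the claims about $S^{\mathrm{cl}}$ follow from Proposition 3.6.

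Let $e=0$. In probability, $c(X,X)\to K_0(\mathbf 1)$ and $c(X,X')\to0$. So for bounded continuous $\varphi$, the variable $\mathbb E_X\varphi(F(X))$ has vanishing variance, and its mean tends to the integral of $\varphi$ against $\mathcal N(0,K_0(\mathbf 1))$. The law of $F(X)$ given $F$ therefore converges weakly, in probability, to this Gaussian. Since $K_0(\mathbf 1)\ge v$, lower semicontinuity of mutual information gives

$$I(X;Y)\ge\tfrac12\log(1+v/\sigma^2)-o_{\mathbb P}(1).$$

By [3, Lemma 3.2], $\Phi\ge I(X;Y)-\mathcal E/(2\sigma^2)$, and here $\mathcal E\le1/\ell+o_{\mathbb P}(1)$.

Let $e=v$. Then $K_v=v\,t_1^kt_2+(v/\ell)\,t_1^\ell$, so

$$F(x)=\langle h(x^1),\psi(x^2)\rangle+F_0(x^1).$$

At regular points, $h(x^1)$ has independent $\mathcal N(0,v)$ entries. The variance bound in Appendix B gives $\|F_0\|_{L^2}^2\to v/\ell$ in probability. Put $\zeta=\sqrt v\,\langle h(X^1)/\|h(X^1)\|,X^2\rangle$, using any fixed unit vector where $h$ vanishes.

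Given $F$, the variable $\zeta$ is $\mathcal N(0,v)$ and independent of $X^1=U_r^\top X$. Since $\|h(X^1)\|^2/r\to v$ and $\|X^2\|^2/r\to1$ in every $L^q$, we have $\mathbb E_X(F-\zeta)^2\le v/\ell+o_{\mathbb P}(1)$. Mutual information is at most the expected divergence from any fixed reference law. By convexity of the divergence,

$$\Phi\le\mathbb E\,\mathbb D_{\mathrm{KL}}\big(\operatorname{law}(F+\eta\mid X^1)\,\big\|\,\operatorname{law}(\zeta+\eta)\big)\le\frac{\mathbb E_X(F-\zeta)^2}{2\sigma^2}.$$

Taking $\ell$ large proves both claims about $\Phi$. ∎
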